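# Under Gradient Noise, Custom Estimators Keep Their Disguise for the Whole Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training replaces the derivative of a quantizer by a gradient estimator. Schoenbauer, Moro, Lew and Howard argued that custom estimators train like the straight-through estimator (STE). Their theorems cover one step and leave uncontrolled the difference between the two networks' gradients. We prove the equivalence for entire runs. Under a smoothness condition on the gradient noise, the two networks can be coupled so that every quantized weight agrees at every step, except with probability $O\big((d\sum_t\eta_t^2)^{1/2}\big)$. Here $d$ is the number of weights and $\eta_t$ is the learning rate. This holds for SGD, SGD with momentum and Adam, for any architecture, and under weaker assumptions on the estimator than before. We prove matching lower bounds for SGD and Adam. Some condition on the noise is necessary: with exact gradients, the two networks can reach different losses from a positive fraction of initializations, however small the learning rate.

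## 1 Introduction

**Choosing a gradient estimator.** A quantizer is a step function, so its derivative gives no training signal. Quantization-aware training (QAT) substitutes another function in the backward pass. The STE [3] uses the constant 1, and many more elaborate choices exist. Schoenbauer et al. [18] proposed that this choice hardly matters for weight quantizers. With SGD it can be absorbed into the initialization and the learning rate, and with Adam it cancels.

**One step does not control a run.** The theorems of [18] say that the distance between the two networks grows in one step by at most $O(\eta^2)$, plus a term measuring the difference of their gradients. Gradients jump at quantization boundaries, so this term need not be small even when the networks are arbitrarily close. Whether the two runs are equivalent is therefore left open.

**This paper makes three contributions:**

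1. For SGD, with or without momentum, we bound the total variation distance between the complete quantized trajectories by an explicit multiple of $(d\sum_t\eta_t^2)^{1/2}$. The estimator need not be bounded above or bounded away from zero (Theorem 5.1).
2. We prove a bound of the same order for Adam, with the initialization and learning rate unchanged (Theorem 5.2). Both results extend to clipped estimators (Corollary 5.3).
3. We show that this order is optimal for SGD and Adam (Theorem 6.1). Without noise, equivalence under gradient descent fails for every nonconstant $C^1$ binary estimator in the class considered in [18] (Theorem 6.2).

**What the bounds mean.** For a fixed model and a constant learning rate $\eta$, no test based on the quantized weights can distinguish the estimators within $o(\eta^{-2})$ steps. A weight with a steady gradient crosses a bin in $O(\eta^{-1})$ steps.

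## 2 Background and Related Work

**Quantizers and estimators.** A quantizer $Q$ is a nondecreasing step function with finitely many jumps, called *boundary points*. Consecutive boundary points are at distance $\Delta$. The binary quantizer is $Q=\mathrm{sign}$, with $Q(0)=1$ and $\Delta=\infty$. The backward pass replaces $Q'$ by a *gradient estimator* $q=\hat Q'$. The STE has $q=1$. For a piecewise linear (PWL) estimator, $q$ is the indicator of an interval.

**The one-step theorems.** For Lipschitz $q$ bounded between two positive constants, Theorem 5.1 of [18] bounds the alignment error $E^{(t)}$ of a weight under SGD by

$$E^{(t+1)}\le E^{(t)}+\eta\alpha\,\big|\nabla f^{(t)}_{\hat Q}-\nabla f^{(t)}_{STE}\big|+O(\eta^2).\tag{1}$$

Theorem 5.2 of [18] is the analogue for Adam. The two networks we compare, the factor $\alpha$ and the map $M$ of Section 5.1 all come from that paper.

**Reparametrization and convergence.** Ajanthan et al. [1] interpret the STE through mirror descent. Amid and Warmuth [2] identify mirror descent with reparametrized gradient descent in continuous time. Ghai, Lu and Hazan [6] use an approximate discrete version to prove regret bounds. Li et al. [11] and Eamaz [5] study where straight-through training converges. We know of no earlier bound that compares the complete quantized trajectories of two estimators for a general loss.

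**Methods we borrow.** Comparing path laws through relative entropy is standard; see, for example, [4]. Cancelling first-order terms with two opposite shifts is due to Pfister [14]. Configuration-dependent shifts that respect hard constraints appear in [16, 13]. Steering one process toward another by changing its noise is the idea of asymptotic coupling [8], and the weighted contraction in Appendix C follows [7]. The ingredient specific to our problem is Lemma C.2. It rescales Adam's memory without changing any quantized weight.

## 3 Gradient Descent Terminology for QAT

A network has latent weights $w_t\in\mathbb R^d$ and quantized weights $z_t=Q(w_t)$. Scalar operations act coordinatewise. At step $t$ it receives a stochastic gradient $G_t$ of the loss with respect to $z_t$. Given the past, $G_t$ has a law $p_t(\,\cdot\mid z_0,\dots,z_t)$. We call this family of laws, defined for all $t\geq0$, the *oracle*. It encodes the architecture, loss and data. The learning rates $\eta_t>0$ are deterministic.

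**SGD.** With momentum $\beta\in[0,1)$ and $m_0=0$,

$$m_{t+1}=\beta m_t+(1-\beta)q(w_t)G_t,\qquad w_{t+1}=w_t-\eta_tm_{t+1}.\tag{2}$$

**Adam.** Let $\beta_1\geq 0$, $\beta_1^2<\beta_2<1$ and $m_0=v_0=0$. With $X_t=q(w_t)G_t$, Adam [9] can be written as

$$m_{t+1}=\beta_1m_t+X_t,\qquad v_{t+1}=\beta_2v_t+X_t^2,\qquad w_{t+1}=w_t-\gamma_t\frac{m_{t+1}}{\sqrt{v_{t+1}}},\tag{3}$$

where

$$\gamma_t=\nu_t\eta_t,\qquad \nu_t=\frac{1-\beta_1}{1-\beta_1^{t+1}}\sqrt{\frac{1-\beta_2^{t+1}}{1-\beta_2}}\le\frac1{\sqrt{1-\beta_2}}.$$

As in [18], the stabilizing constant in the denominator is zero. We read $0/0$ as $0$. By Cauchy–Schwarz, the update (3) preserves the inequality

$$|m|\le A\sqrt v,\qquad A=(1-\beta_1^2/\beta_2)^{-1/2}.\tag{4}$$

## 4 Intuition

**Correct the error before it matters.** After the change of coordinates $M$, one SGD step with a custom estimator differs from an STE step by $O(\eta^2)$. If both networks use the same noise, these errors add up until one network crosses a boundary a step before the other. We instead change the gradient given to the STE network by $O(\eta)$, which removes the error at once. The networks stay exactly aligned, so they keep querying the oracle at the same point.

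**Noise hides the corrections.** An $O(\eta)$ change to smooth noise costs $O(\eta^2)$ in relative entropy per weight. These costs add over weights and steps, and total variation is at most the square root of the sum.

**Adam needs a second idea.** Adam ignores a constant factor on its gradients, but the factor $q(w_t)$ drifts by order one during training. Dividing it out is too large a change to hide. We divide out only the recent drift, and from time to time rescale Adam's memory to discard the older part. Three consecutive gradients give enough freedom to imitate this rescaling without moving any weight to another bin.

## 5 Main Results

### 5.1 Definitions and Notation

**The factor $\alpha$ and the map $M$.** Suppose that one component $J$ of $\{q>0\}$ contains all boundary points and initial weights. Call $q$ *cyclical* if it is the same, up to translation, on every bounded bin. For such $q$, define

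$$\alpha=\frac{\Delta}{\int_b^{b+\Delta}ds/q(s)},\qquad M(w)=b+\alpha\int_b^w\frac{ds}{q(s)}\quad(w\in J),$$

where $b$ and $b+\Delta$ are boundary points. In the binary case set $\alpha=1$ and $b=0$. The map $M$ is increasing and fixes each boundary point, so $Q\circ M=Q$.

**The two networks.** Both use the same oracle, each at its own quantized history.

| | $\hat Q$-net | STE-net, SGD | STE-net, Adam |
|---|---|---|---|
| Latent weights | $w_t$ | $u_t$ | $u_t$ |
| Estimator | $q$ | $1$ | $1$ |
| Learning rate | $\eta_t$ | $\alpha\eta_t$ | $\eta_t$ |
| Initial weights | $w_0$ | $M(w_0)$ | $w_0$ |

**Comparison metrics.** The alignment error is $E^{(t)}=\|M(w_t)-u_t\|_\infty$ for SGD and $E^{(t)}=\|w_t-u_t\|_\infty$ for Adam. For $N\le\infty$, put

$$D_N=\mathrm{TV}\Big(\mathrm{Law}\big(Q(w_t)\big)_{t\le N},\ \mathrm{Law}\big(Q(u_t)\big)_{t\le N}\Big),\qquad S_N=\Big(d\sum_{t<N}\eta_t^2\Big)^{1/2}.$$

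A *coupling* is a joint construction of the two runs in which each has its correct law.

**Regular noise.** Let $0<\sigma\le B$. The oracle is *$(\sigma,B)$-regular* if each of its laws has a positive density $p$ such that

$$p(g+h)\,p(g-h)\ge e^{-|h|^2/\sigma^2}p(g)^2\quad\text{for all }g,h\in\mathbb R^d,\tag{N1}$$

$$\int g_i^4\,p(g)\,dg\le B^4\quad\text{for each coordinate }i.\tag{N2}$$

### 5.2 Theorem Statements

The first theorem makes the alignment error of SGD exactly zero throughout the run.

**Theorem 5.1.** *Train both networks by (2). Assume:*

1. *The oracle is $(\sigma,B)$-regular.* **(Regular noise)**
2. *$q$ is cyclical and $L$-Lipschitz, and one component of $\{q>0\}$ contains the boundary points and initial weights.* **(Lipschitz estimator)**

*Then for every $N\le\infty$ there is a coupling with*

$$\mathbb P\big(E^{(t)}\ne0\text{ for some }t\le N\big)\le\frac{15LB^2}{(1-\beta)\sigma}\,S_N.$$

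*In particular, $D_N$ satisfies the same bound.*

The proof is in Appendix B. The second theorem treats Adam, including the momentum-free case $\beta_1=0$.

**Theorem 5.2.** *Train both networks by (3). Assume:*

1. *The oracle is $(\sigma,B)$-regular.* **(Regular noise)**
2. *$q>0$ and $\log q$ is $\Lambda$-Lipschitz.* **(Log-Lipschitz estimator)**

*There is a constant $C=C(\beta_1,\beta_2,\sigma,B)$ such that, for every $N\le\infty$,*

$$D_N\le C\,(\Lambda+\Delta^{-1})\,S_N.$$

*More precisely, there is a coupling in which, outside an event of at most this probability, $Q(w_t)=Q(u_t)$ for all $t\le N$ and $E^{(t)}=0$ for all $t\le N$ with $t\not\equiv2\pmod 4$.*

The proof is in Appendix C. For estimators that vanish outside an interval, [18] notes that a weight might become trapped in one network while remaining free in the other. The next result, proved in Appendix D, controls this event too.

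**Corollary 5.3.** *Let the oracle be $(\sigma,B)$-regular. Let $I$ be a compact interval that contains the initial weights and has all boundary points in its interior. Suppose $q$ is positive and Lipschitz on $I$, zero elsewhere, and cyclical in the SGD case. Replace the STE by the PWL estimator $\mathbf 1_{M(I)}$ for SGD and $\mathbf 1_I$ for Adam.*

*Then both bounds on $D_N$ hold, with $L$ and $\Lambda$ computed on $I$. In the Adam bound, $\Delta$ becomes the smallest gap among the boundary points and the endpoints of $I$.*

### 5.3 On the Assumptions and Implications of Theorems 5.1 and 5.2

**The assumptions on the estimator are weaker than before.** A Lipschitz function bounded away from zero has a Lipschitz logarithm, so the positive estimators of [18] are covered. Both theorems also cover $q(w)=k\,\mathrm{sech}^2(kw)$ for binary weights [15], and $q(w)=\min(1,a/|w|)$ with boundary points in $[-a,a]$ [17]. Both of these have infimum zero. Theorem 5.1 further covers the binary estimator $(2-2|w|)_+$ of [12].

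**The noise assumption is additional.** A Gaussian with any mean and covariance $\Sigma\succeq\sigma^2I$ satisfies (N1). By Cauchy–Schwarz, so does any mixture of such Gaussians. Thus (N1) holds for a minibatch gradient plus independent $\mathcal N(0,\sigma^2I)$ noise. The coordinates may be dependent, and the laws at different quantized points need not be related. Sampling from a finite data set does not by itself satisfy (N1). Theorem 6.2 shows that the assumption cannot simply be removed.

**Little noise is needed.** Over $N=T/\eta$ steps, with $d,L,B,\beta,T$ fixed, the SGD bound is $O(\sqrt\eta/\sigma)$. It tends to zero whenever $\sigma/\sqrt\eta\to\infty$. Theorem 6.1 shows that this threshold is sharp.

**The run may be infinite.** If $\eta_t=\eta/(1+t)^a$ with $1/2<a\le1$, then $\sum_t\eta_t=\infty$, yet $D_\infty=O(\eta\sqrt d)$.

**The comparison is between distributions.** The coupling is not the one obtained by reusing a random seed. The bound on $D_N$ does not depend on a coupling, however. For example, the expected test accuracies of the two quantized networks differ by at most $D_N$.

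## 6 Lower Bounds

In this section $Q=\mathrm{sign}$ and $\eta_t=\eta$. The first result shows that the rates above are optimal.

**Theorem 6.1.** *Let $G_{t,i}=(-1)^t+\sigma\xi_{t,i}$, where the $\xi_{t,i}$ are independent standard Gaussians and $0<\sigma\le1$. This oracle is $(\sigma,2)$-regular.*

*(a) Use SGD with $\beta=0$, $w_0=0$ and $q(w)=\mathrm{clip}(1+w,\frac12,\frac32)$. There is an absolute $c>0$ such that, for all $\eta\le c$, $N\ge2$, $d\ge1$ and $\sigma\le1$,*

$$D_N\ge c\min\{1,\ \eta\sqrt{dN}/\sigma\}.$$

*(b) Use Adam with $q(w)=e^w$. There are $\sigma,c,N_0>0$, depending only on $\beta_1,\beta_2$, such that for all $\eta\le c$, $N\ge N_0$ and $d\ge1$, some initialization gives*

$$D_N\ge c\min\{1,\ \eta\sqrt{dN}\}.$$

The second result concerns exact gradients. Consider the loss

$$f(z)=\tfrac12(z_1^2+z_2^2)+\tfrac12z_1z_2(z_3^3-z_3)+\tfrac12(3z_3-z_3^3).$$

On $\{\pm1\}^3$ it satisfies $f(z)=1+z_3$ and $\nabla f(z)=(z_1,z_2,z_1z_2)$.

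**Theorem 6.2.** *Let $q$ be any nonconstant, Lipschitz, $C^1$ function bounded between two positive constants. Use (2) with $\beta=0$ and $G_t=\nabla f(z_t)$. There are $T,c>0$ and a bounded box in $\mathbb R^3$ with the following property. For every sufficiently small $\eta$, the box contains a set of initializations of volume at least $c$ for which, at $N=\lfloor T/\eta\rfloor$,*

$$E^{(N)}\ge c,\qquad f(Q(u_N))=0,\qquad f(Q(w_N))=2.$$

This is consistent with (1). It shows that the middle term of (1) can accumulate to a constant as $\eta\to0$. The two theorems are proved in Appendices E and F.

## 7 Implications

**For practitioners.** With regular noise and small $S_N$, a custom weight estimator cannot produce appreciably better quantized models than the corresponding STE or PWL run. The factor $\sqrt d$ makes this guarantee uninformative for very large networks at ordinary learning rates. By Theorem 6.1, that factor is unavoidable when all weights must agree.

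**For researchers.** A dimension-free comparison would have to use a weaker metric or more structure in the loss. We do not treat activation estimators, purely discrete noise, or Adam with a positive stabilizing constant. The constant in Theorem 5.2 comes from a compactness argument, and its best dependence on $\beta_1,\beta_2$ and $\sigma$ remains to be found.

## A Two General Lemmas

Both upper bounds rest on the same two facts. The first bounds the cost of one correction, and the second adds up these costs. We write $\mathrm{KL}$ for relative entropy. For a random variable, $\|\cdot\|_r$ is its $L^r$ norm.

**Lemma A.1.** *Let $X$ have a positive density $p$ on $\mathbb R^n$. Let $V:\mathbb R^n\to\mathbb R^n$ be $\frac12$-Lipschitz, and suppose that for all $x$,*

$$p(x+V(x))\,p(x-V(x))\ge e^{-|V(x)|^2/\sigma^2}p(x)^2.$$

*Then*

$$\mathrm{KL}\big(\mathrm{Law}(X+V(X))\,\big\|\,p\big)\le\mathbb E\Big[\frac{|V(X)|^2}{\sigma^2}+\frac43\|DV(X)\|_F^2\Big].$$

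*Proof.* The maps $T_\pm=\mathrm{id}\pm V$ are bi-Lipschitz bijections whose Jacobian determinants are positive almost everywhere. Hence $p_\pm=(p\circ T_\pm)\det DT_\pm$ are probability densities, and $T_\pm$ carries $p_\pm$ to $p$. The quantity to be bounded is therefore $\mathrm{KL}(p\|p_+)$. Since $\mathrm{KL}(p\|p_-)\ge0$, it is at most

$$\mathrm{KL}(p\|p_+)+\mathrm{KL}(p\|p_-)=\mathbb E\log\frac{p^2}{p_+p_-}(X)\le\mathbb E\Big[\frac{|V|^2}{\sigma^2}-\log\det\big(I-(DV)^2\big)\Big].$$

For a matrix $H$ of operator norm at most $1/2$,

$$-\log\det(I-H^2)=\sum_{k\ge1}\frac{\operatorname{tr}H^{2k}}k\le\|H\|_F^2\sum_{k\ge1}4^{1-k}=\frac43\|H\|_F^2.\qquad\square$$

The run of a network is a deterministic function of its *inputs* $G_0,G_1,\dots$. We may therefore feed it any sequence. An input sequence is *genuine* if it has the law generated by that network and the oracle.

**Lemma A.2.** *Fix a network and a random input sequence $\tilde G$, divided into consecutive pieces of deterministic lengths. Let $\mathcal F_j$ be a $\sigma$-field that determines the pieces before piece $j$. Let $k_j$ be the relative entropy of the law of piece $j$ given $\mathcal F_j$, with respect to the law the oracle prescribes after the network has received the earlier pieces. Then, on an extended probability space, there is a genuine input sequence that differs from $\tilde G$ with probability at most $(\frac12\sum_j\mathbb Ek_j)^{1/2}$.*

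*Proof.* By convexity, conditioning only on the earlier pieces, in place of $\mathcal F_j$, cannot increase $\mathbb Ek_j$. The chain rule bounds the relative entropy of any finite number of pieces by $\sum_j\mathbb Ek_j$. Pinsker's inequality then bounds their total variation distance from the genuine law. The distance for infinite sequences is the supremum of the distances for finite prefixes. Now take a maximal coupling. $\square$

## B Proof of Theorem 5.1

We run $\hat Q$-net on genuine inputs $G_t$ and construct inputs that keep STE-net exactly aligned with it. Formulas refer to one coordinate unless stated otherwise.

**Normalized momentum.** Put $y_t=m_{t+1}/q(w_t)$ and $\bar y_t=m_t/q(w_t)$. Then

$$y_t=\beta\bar y_t+(1-\beta)G_t,\qquad w_{t+1}=w_t-\eta_tq(w_t)y_t.$$

Let $\kappa=(1-\beta)/3$, and let $\tau$ be the first $t$ at which $\eta_tL|y_t|>\kappa$ in some coordinate. The event $\{t\le\tau\}$ is determined before $G_t$ is drawn.

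Suppose $w_t\in J$ and $\eta_tL|s|\le\kappa$. The Lipschitz assumption gives

$$|q(w_t-\eta_tq(w_t)s)-q(w_t)|\le\eta_tL|s|\,q(w_t)\le q(w_t)/3.$$

By induction, $w_t\in J$ for all $t\le\tau$. Moreover, for such $t$ and $s$,

$$r_t(s):=\frac{q(w_t)}{q(w_t-\eta_tq(w_t)s)}\quad\text{satisfies}\quad|r_t(s)-1|\le\tfrac32\eta_tL|s|\le\tfrac{1-\beta}2.\tag{5}$$

For $1\le t\le\tau$ we have $\bar y_t=r_{t-1}(y_{t-1})y_{t-1}$, so $|y_t|\le\frac{1+\beta}2|y_{t-1}|+(1-\beta)|G_t|$. Induction and (N2) give

$$\|y_t\mathbf 1_{t\le\tau}\|_4\le2B.\tag{6}$$

**The corrected inputs.** For $t\le\tau$ define

$$\phi_t(y)=\int_0^y(r_t(s)-1)\,\mathbf 1\{\eta_tL|s|\le\kappa\}\,ds,\qquad n_t=y_t+\phi_t(y_t),$$

where the integrand is zero when the indicator vanishes. Quantities with index $-1$ are zero. By (5),

$$|\phi_t'(y)|\le\min\{\tfrac12,\tfrac32\eta_tL|y|\}\ \text{ a.e.},\qquad|\phi_t(y)|\le\tfrac34\eta_tLy^2.\tag{7}$$

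For $t<\tau$, substitution in the integral defining $M$ gives the identity $M(w_{t+1})=M(w_t)-\alpha\eta_tn_t$.

For $t\le\tau$, feed STE-net the input

$$\tilde G_t=\frac{n_t-\beta n_{t-1}}{1-\beta}=G_t+V_t,\qquad V_t=\frac{\phi_t(y_t)+\beta(\bar y_t-n_{t-1})}{1-\beta}.$$

Its momentum after step $t$ is then $n_t$, so $u_t=M(w_t)$ for all $t\le\tau$. After step $\tau$, draw its inputs from the oracle at its own history. These later steps have zero cost in Lemma A.2.

**The total cost.** For $t\le\tau$ the two quantized histories agree, so the oracle prescribes the same density to both networks. Given the past, the vector $V_t$ is a $\frac12$-Lipschitz function of $G_t$. Its Jacobian is diagonal, with entries $\phi_t'(y_t)$. By (N1), Lemma A.1 applies.

From (5) and (7), $|\bar y_t-n_{t-1}|\le\frac94\eta_{t-1}Ly_{t-1}^2$. Together with (6) and (7), this gives, in each coordinate,

$$\|V_t\mathbf 1_{t\le\tau}\|_2\le\frac{LB^2(3\eta_t+9\eta_{t-1})}{1-\beta},\qquad\|\phi_t'(y_t)\mathbf 1_{t\le\tau}\|_2\le3\eta_tLB.$$

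Put $x=LB^2S_N/((1-\beta)\sigma)$. Summing over coordinates and over $t<N$, and using $B\ge\sigma$, we find that the total expected cost is at most

$$144x^2+12L^2B^2S_N^2\le156x^2.$$

By Lemma A.2, $(\tilde G_t)_{t<N}$ equals a genuine input sequence for STE-net except with probability $\sqrt{78}\,x$. Markov's inequality and (6) give

$$\mathbb P(\tau<N)\le\min\{1,\ 4L^2B^2S_N^2/\kappa^2\}\le\min\{1,36x^2\}\le6x.$$

Outside these two events, $E^{(t)}=0$ for all $t\le N$. Finally, $\sqrt{78}+6<15$. $\square$

## C Proof of Theorem 5.2

The only property of the boundary points used here is that they are at least $\Delta$ apart. We first show that regular noise reaches every interval. We then show how three gradients can rescale Adam's memory, and combine the two facts.

**Lemma C.1.** *Let $r,R'>0$. Under a density satisfying (N1) and (N2), each coordinate falls in any given interval of length $r$ inside $[-R',R']$ with probability at least $c(r,R',\sigma,B)>0$.*

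*Proof.* By (N2), $\mathbb P(|g_i|\le2B)\ge1/2$. So some interval $I_0$ of length $r$ that meets $[-2B,2B]$ has probability at least $c_0=1/(2\lceil4B/r\rceil)$. Take square roots in (N1), with a shift $h$ in coordinate $i$, and integrate over $\{g_i\in I_0\}$. Cauchy–Schwarz gives

$$\mathbb P(g_i\in I_0+h)\,\mathbb P(g_i\in I_0-h)\ge e^{-h^2/\sigma^2}c_0^2.$$

The second factor is at most 1, and we only need $|h|\le R'+2B+r$. $\square$

For $R>0$ let $\mathcal K=\{(m,v):1\le v\le R+4,\ |m|\le A\sqrt v\}$. Consider one weight in a state $(w,m,v)$ with $(m,v)\in\mathcal K$. Let its next three step sizes be $\gamma_1,\gamma_2,\gamma_3>0$, with $2A(\gamma_1+\gamma_2)<\Delta$. For $y\in\mathbb R^3$, let $(w_j,m_j,v_j)(y)$ be its state after $j$ steps of (3) with $X=y_1,\dots,y_j$. In the next lemma only, subscripts count steps from this state.

**Lemma C.2.** *There are $r,R',C,\delta_0>0$, depending only on $\beta_1,\beta_2,R$, with the following property. For all such data and all $|\delta|\le\delta_0$, there are smooth maps $V:\mathbb R^3\to\mathbb R^3$ and $\chi:\mathbb R^3\to[0,1]$, depending measurably on the data and $\delta$, such that:*

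*(a) $|V|+\|DV\|_F\le C|\delta|\le1/2$ everywhere.*

*(b) $\chi=1$ on some axis-parallel cube of side $r$ inside $[-R',R']^3$.*

*(c) $Q(w_j(y\pm V(y)))=Q(w_j(y))$ for $j=1,2$ and all $y$.*

*(d) With $y'=y+V(y)$ and $h=\chi(y)\delta$,*

$$w_2(y')=w_2(y),\quad w_3(y')=w_3(y),\quad m_3(y')=e^hm_3(y),\quad v_3(y')=e^{2h}v_3(y).$$

*Proof.* Put $a_j=m_j/\sqrt{v_j}$, $\theta=\gamma_1/(\gamma_1+\gamma_2)$ and $\bar a=\theta a_1+(1-\theta)a_2$. Then

$$w_1=w-\gamma_1a_1,\qquad w_2=w-(\gamma_1+\gamma_2)\bar a,\qquad w_3=w_2-\gamma_3a_3.$$

The map $F(y)=(\bar a,a_3,\frac12\log v_3)$ is real analytic on $\mathbb R^3$. It depends on the data only through $\pi=(m,v,\theta)$, which we let range over the compact set $\mathcal K\times[0,1]$.

*The Jacobian is nonsingular almost everywhere.* The change of variables $(m_3,v_3)\mapsto(a_3,\frac12\log v_3)$ is a diffeomorphism. So $DF$ is invertible exactly when

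$$\det\begin{pmatrix}\partial_1\bar a&\partial_2\bar a&0\\ \beta_1^2&\beta_1&1\\ 2\beta_2^2y_1&2\beta_2y_2&2y_3\end{pmatrix}\ne0.$$

At $y_3=0$ the determinant is $-2\beta_2(y_2\partial_1\bar a-\beta_2y_1\partial_2\bar a)$. If this vanished identically, $\bar a(y_1,y_2)$ would be constant on each ellipse $\beta_2y_1^2+y_2^2=\text{const}$. But, with $v_1,v_2$ evaluated at $(1,1)$,

$$\bar a(1,1)-\bar a(-1,-1)=\frac{2\theta}{\sqrt{v_1}}+\frac{2(1-\theta)(1+\beta_1)}{\sqrt{v_2}}>0.$$

By analyticity, $DF$ is invertible almost everywhere. The same formula shows that $\bar a$ and $a_1$ are nonconstant, so their level sets have measure zero.

*Three candidate balls.* For each $\pi$, we can therefore choose three points at which $DF$ is invertible, with distinct values of $a_1$ and distinct values of $\bar a$. Choose a radius $r$ and a compact neighborhood of $\pi$ so that the following holds for all parameters in that neighborhood. On the three closed balls of radius $4r$ about these points, $DF$ is invertible. The images of the balls under $a_1$ are pairwise disjoint, and so are their images under $\bar a$.

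Finitely many such neighborhoods cover $\mathcal K\times[0,1]$. Use the first one containing the given parameter. Since there are finitely many, all constants below can be taken uniform.

*One ball avoids the boundary.* By (4), both $w_1$ and $w_2$ lie within $A(\gamma_1+\gamma_2)<\Delta/2$ of $w$. That range contains at most one boundary point $b$. At most one ball contains a solution of $w_1(y)=b$, and at most one contains a solution of $w_2(y)=b$. Take the first remaining ball. On it, $Q(w_1)$ and $Q(w_2)$ are constant.

*The correction.* Fix a smooth $\psi:\mathbb R^3\to[0,1]$ that equals 1 within distance $2r$ of this ball's center and vanishes beyond distance $3r$. Let $\Phi_s$ be the flow of the vector field $\psi\,(DF)^{-1}(0,0,1)^{\mathsf T}$, extended by zero. Define

$$V(y)=\Phi_\delta(y)-y,\qquad\chi(y)=\int_0^1\psi(\Phi_{s\delta}(y))\,ds.$$

The field and its derivative are uniformly bounded, so Grönwall's inequality gives (a) for small $\delta_0$. Decrease $\delta_0$ until the flow moves every point by at most $r$ for times $|s|\le\delta_0$. Then $\chi=1$ on the concentric ball of radius $r$, which gives (b). If $V(y)\ne0$, then $y$ and $y\pm V(y)$ all lie in the ball of radius $4r$, which gives (c). Finally,

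$$F(\Phi_\delta(y))=F(y)+(0,0,\chi(y)\delta),$$

which is (d). All selections were from finite lists by Borel conditions, so the construction is measurable. $\square$

*Proof of Theorem 5.2.* Constants may depend on $\beta_1,\beta_2,\sigma,B$. Put $b_0=4B^2/\beta_2$ and $R=2b_0/(1-\beta_2)$. Apply Lemma C.2 with this $R$, and decrease $\delta_0$ so that $\delta_0\le1/8$ and $e^{2\delta_0}\le1/\beta_2$.

We may take $N=\infty$, since a finite schedule can be extended by positive rates that at most double $S_N$. Write $S=S_\infty$. *Block $k$* consists of steps $4k,\dots,4k+3$. Put

$$\omega_k=\Lambda A\sum_{t=4k}^{4k+3}\gamma_t.$$

We may assume $4A\gamma_t<\Delta$ and $\omega_k\le1/8$ for all $t$ and $k$. Otherwise the claimed bound exceeds 1 for large $C$.

**An auxiliary run.** We construct a third run. In this proof, $(w,m,v)$ denotes its state, which starts at $(w_0,0,0)$. Each coordinate also carries a logarithmic scale $\ell_k$, with $\ell_0=\log q(w_0)$. Define

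$$\delta_k=\ell_k-\log q(w_{4k}).$$

Let $\tau$ be the first $k$ at which $|\delta_k|>\delta_0$ in some coordinate. For $k<\tau$, block $k$ proceeds as follows.

1. At each of its four steps, draw $Y_t$ from the oracle at the auxiliary run's quantized history, and apply (3) with $X_t=Y_t$.
2. In each coordinate, inspect the state after the first of these steps. If $(m,v)\in\mathcal K$, take $V$ and $\chi$ from Lemma C.2 for that state, with $\delta=\delta_k$. Otherwise take $V=0$ and $\chi=0$.
3. In each coordinate, put $y=(Y_{4k+1},Y_{4k+2},Y_{4k+3})$, $\chi_k=\chi(y)$ and $h=\chi_k\delta_k$. At the end of the block, replace $(m,v)$ by $(e^hm,e^{2h}v)$ and set $\ell_{k+1}=\ell_k-h$.

The rescaling preserves (4). Hence $\log q(w_t)$ varies by at most $\omega_k$ during block $k$, and

$$|\delta_{k+1}|\le(1-\chi_k)|\delta_k|+\omega_k.\tag{8}$$

**The scale error stays small.** Fix a coordinate. Let $\bar v_k$ be its value of $v$ at the start of block $k$, and let $\mathbb E_k$ denote expectation given the history up to that time. On $\{k<\tau\}$, (N2) and $e^{2h}\le1/\beta_2$ give

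$$\mathbb E_k\bar v_{k+1}\le\beta_2\bar v_k+b_0.$$

In particular, $\mathbb E[\bar v_k\mathbf 1_{k\le\tau}]\le b_0/(1-\beta_2)$ for all $k$.

Suppose $\bar v_k\le R$. If $Y_{4k}\in[1,2]$, the next state lies in $\mathcal K$. If the next three inputs then fall in the cube of Lemma C.2(b), we have $\chi_k=1$. Four successive applications of Lemma C.1 show that this has conditional probability at least some constant $p_0>0$.

Put $\lambda=p_0/(2b_0)$. On $\{k<\tau\}$,

$$\mathbb E_k\big[(1-\chi_k)^2(1+\lambda\bar v_{k+1})\big]\le1-p_0\mathbf 1_{\bar v_k\le R}+\lambda(\beta_2\bar v_k+b_0).$$

For $\bar v_k\le R$ the right side is $1-p_0/2+\lambda\beta_2\bar v_k$. For $\bar v_k>R$ it is at most $1+\lambda\frac{1+\beta_2}2\bar v_k$. In both cases it is at most $\rho(1+\lambda\bar v_k)$, where

$$\rho=\max\Big\{1-\frac{p_0}2,\ \beta_2,\ \frac{1+\lambda R(1+\beta_2)/2}{1+\lambda R}\Big\}<1.$$

Let $x_k=\|\delta_k\sqrt{1+\lambda\bar v_k}\,\mathbf 1_{k\le\tau}\|_2$. By (8) and Minkowski's inequality, $x_{k+1}\le\sqrt\rho\,x_k+C\omega_k$. Since $x_0=0$, Young's convolution inequality gives $\sum_kx_k^2\le C\sum_k\omega_k^2$. Summing over coordinates,

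$$\sum_{i=1}^d\sum_k\mathbb E\big[\delta_{k,i}^2\mathbf 1_{k\le\tau}\big]\le C\Lambda^2S^2.\tag{9}$$

By Markov's inequality, $\mathbb P(\tau<\infty)\le\min\{1,C\Lambda^2S^2\}\le C\Lambda S$.

**Inputs for $\hat Q$-net.** In block $k<\tau$, feed $\hat Q$-net

$$\tilde G_t=e^{\zeta_t}Y_t,\qquad\zeta_t=\ell_k-\log q(w_t).$$

Then $q(w_t)\tilde G_t=e^{\ell_k}Y_t$. By induction, its state is $(w,e^{\ell_k}m,e^{2\ell_k}v)$. Indeed, (3) preserves this relation within a block, and the rescaling in item 3 leaves this triple unchanged. Its latent weights are therefore those of the auxiliary run.

The vector $\zeta_t$ is determined before $Y_t$ is drawn. In each coordinate, $|\zeta_t|\le|\delta_k|+\omega_k\le1/4$, and so $|e^{\zeta_t}-1|\le2|\zeta_t|\le1/2$. Lemma A.1, applied to the shift $g\mapsto(e^{\zeta_t}-1)g$, bounds the cost of step $t$ by

$$4\Big(\frac{B^2}{\sigma^2}+\frac43\Big)\sum_i(|\delta_{k,i}|+\omega_k)^2.$$

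By (9), the total expected cost is at most $C\Lambda^2S^2$.

**Inputs for STE-net.** In block $k<\tau$, feed STE-net first $Y_{4k}$ and then, in each coordinate, the three entries of $y+V(y)$. By Lemma C.2(c,d) and induction, it ends each block in the rescaled auxiliary state. Its quantized weights agree with those of the auxiliary run throughout. Its latent weights can differ only at time $4k+2$.

The first input of the block has zero cost. Treat the other three as one piece, and condition on everything through $Y_{4k}$. The two runs now have the same state and the same quantized history. Hence the conditional density $p$ of the full vector $y\in\mathbb R^{3d}$ is the density that the oracle prescribes to STE-net.

This density is a product of three oracle densities. Which three occur depends on $y$ only through the quantized weights at times $4k+2$ and $4k+3$. By Lemma C.2(c), the same three occur at $y$, $y+V(y)$ and $y-V(y)$. Applying (N1) to each factor gives

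$$p(y+V(y))\,p(y-V(y))\ge e^{-|V(y)|^2/\sigma^2}p(y)^2.$$

The full map $V$ acts separately on each coordinate's triple, so it is $\frac12$-Lipschitz. Lemmas A.1 and C.2(a) bound the cost of the piece by $C\sum_i\delta_{k,i}^2$. By (9), the total expected cost is again at most $C\Lambda^2S^2$.

**Conclusion.** From block $\tau$ onward, draw each network's inputs from the oracle at its own history, at zero cost. Apply Lemma A.2 to each of the two input sequences. Outside an event of probability $C\Lambda S$, both equal genuine sequences and $\tau=\infty$. The genuine runs then agree as claimed. $\square$

## D Clipped Estimators

*Proof of Corollary 5.3.* In a clipped network, a weight that leaves the support of its estimator has its further gradients multiplied by zero. Its momentum keeps its sign or becomes zero, so it never returns. Its quantized value stays at the extreme level on the side where it left.

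Extend $q|_I$ to $\mathbb R$ by its endpoint values, and extend the PWL estimator to the constant 1. This preserves $L$ and $\Lambda$. For each extended network, define a *recorded* history. It is the quantized history, except that each coordinate is frozen at its first exit from the original support. Query the oracle at this recorded history.

Coordinates interact only through the oracle. By induction, the recorded history of each extended network therefore has the law of the corresponding clipped network's quantized history.

For SGD, the proof of Theorem 5.1 needs only that the oracle densities agree whenever $u_s=M(w_s)$ for all $s\le t$. This remains true, because $w_s\in I$ if and only if $M(w_s)\in M(I)$.

For Adam, add the endpoints of $I$ to the boundary points. The recorded history is a function of the history under this finer quantizer, so the proof of Theorem 5.2 applies. In both cases the recorded histories agree with the stated probability. $\square$

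## E Proof of Theorem 6.1

The coordinates evolve independently. Theorem 1 of [10] states that, for distributions on finite sets,

$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iP_i'\Big)\ge0.17\min\Big\{1,\Big(\sum_i\mathrm{TV}(P_i,P_i')^2\Big)^{1/2}\Big\}.$$

It therefore suffices to treat $d=1$ and initialize all coordinates alike.

**Part (a).** Let $c_1\le1/10$ be a small absolute constant, and assume $\eta\le c_1/2$. Let $n$ be the largest even integer not exceeding $\min\{N,c_1^2/\eta^2\}$, and put $s=\eta\sqrt n$. Then

$$\tfrac12\min\{\eta\sqrt N,c_1\}\le s\le c_1.\tag{10}$$

By the inequalities of Kolmogorov and Markov, with probability at least $1-420s^2$,

$$\max_{k\le n}\Big|\eta\sum_{t<k}G_t\Big|\le\frac1{10}\qquad\text{and}\qquad\eta^2\sum_{t<n}G_t^2\le\frac1{10}.$$

On this event $|\eta G_t|\le1/5$ for $t<n$. For $|x|\le1/5$ we have $-x-x^2\le\log(1-x)\le-x-x^2/4$. So all partial sums of $\log(1-\eta G_t)$ lie in $[-1/5,1/5]$. By induction, the clipping in $q$ is inactive and $1+w_k=\prod_{t<k}(1-\eta G_t)$ for $k\le n$.

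Since $n$ is even, $Z=-n^{-1/2}\sum_{t<n}\xi_t$ and $Z'=n^{-1/2}\sum_{t<n}(-1)^t\xi_t$ are independent standard Gaussians. We have $u_n=s\sigma Z$, and $\sum_{t<n}G_t^2\ge n$ when $Z'\ge0$. On the event above,

$$\log(1+w_n)\le s\sigma Z-\tfrac14s^2\,\mathbf 1_{Z'\ge0}.$$

It follows that

$$D_N\ge\mathbb P(u_n\ge0)-\mathbb P(w_n\ge0)\ge\tfrac12\mathbb P\Big(0\le Z<\frac s{4\sigma}\Big)-420s^2.$$

The first term is at least $c_2\min\{1,s/\sigma\}\ge c_2s$ for an absolute $c_2>0$. Choosing $c_1\le c_2/840$ and using (10) proves (a).

**Part (b).** Drive both networks with the same $G_t$. Constants depend only on $\beta_1,\beta_2$. For $x\in\mathbb R^{t+1}$ put

$$v(x)=\sum_{j=0}^t\beta_2^jx_j^2,\qquad a(x)=\frac{\sum_{j=0}^t\beta_1^jx_j}{\sqrt{v(x)}}.$$

Then

$$\partial_ja=\frac{\beta_1^j}{\sqrt v}-\frac{a\beta_2^jx_j}v,\qquad|\partial_ja|\le\frac{2A\beta_2^{j/2}}{\sqrt v}.\tag{11}$$

Let $\theta_j=w_{t-j}-w_t$, so that $|\theta_j|\le C\eta j$, and let $x^s_j=e^{s\theta_j}G_{t-j}$. Step $t$ of STE-net is $-\gamma_ta(x^0)$. By scale invariance, step $t$ of $\hat Q$-net is $-\gamma_ta(x^1)$. Thus the displacements $U=w_N-w_0$ and $U'=u_N-u_0$ do not depend on $w_0$, and

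$$U'-U=\eta^2\sum_{t<N}\nu_tR_t,\qquad R_t=\sum_{j=0}^t\frac{\theta_j}\eta\int_0^1x_j^s\,\partial_ja(x^s)\,ds.$$

*Moment bounds.* For $t\ge2$ let $H_t=G_t^2+G_{t-1}^2+G_{t-2}^2$. The density of this Gaussian triple on the unit ball is bounded uniformly in $\sigma\le1$, because its mean has norm $\sqrt3$. Since $|x|^{-2}$ is locally integrable in $\mathbb R^3$, we get $\mathbb EH_t^{-1}\le C$.

By (11), the terms of $R_t$ with $j\le2$ are bounded by a constant. For small $\eta$, term $j\ge3$ is at most $Cj\beta_2^{j/4}|G_{t-j}|H_t^{-1/2}$ in absolute value. By independence, its $L^2$ norm is at most $Cj\beta_2^{j/4}$. In particular, $\|R_t\|_2\le C$.

The first two steps contribute $O(\eta)$ to $U'$. By (11), the derivative of the remaining sum with respect to any $\xi_k$ has $L^2$ norm at most $C\eta$. This sum is bounded and is smooth along almost every coordinate line. The Gaussian Poincaré inequality, $\mathrm{Var}\,F(\xi)\le\mathbb E|\nabla F(\xi)|^2$, gives $\mathrm{Var}\,U'\le C\eta^2N$.

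*The means differ.* Let $t\to\infty$, $\eta\to0$ and $\sigma\to0$ along any sequence on which $\varsigma=(-1)^t$ is fixed. For fixed $j$, $x_j^s\to\varsigma(-1)^j$ in probability, uniformly in $s$. The tails of the two sums defining $a$ are geometrically small in $L^1$. Therefore

$$v(x^s)\to\frac1{1-\beta_2},\qquad a(x^s)\to\varsigma a_*,\qquad a_*=\frac{\sqrt{1-\beta_2}}{1+\beta_1}.$$

Apply this also at times $t-1,\dots,t-j$, and write $\nu_\infty=\lim\nu_t>0$. Then $\theta_j/\eta$ tends to $-\varsigma\nu_\infty a_*$ for odd $j$ and to $0$ for even $j$. The summable $L^2$ bounds justify passing to the limit in expectation term by term:

$$\mathbb ER_t\to\nu_\infty a_*\sum_{j\text{ odd}}\Big(\beta_1^j\sqrt{1-\beta_2}+a_*(1-\beta_2)\beta_2^j\Big)>0.$$

The limit is the same for both parities. We can therefore fix $\sigma>0$ such that $\mathbb ER_t\ge c$ for all small $\eta$ and all $t\geq t_0$. Consequently, for $N\ge N_0$ and some constant $K\geq1$,

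$$\mu:=\mathbb E(U'-U)\ge c\eta^2N,\qquad\|U'-U\|_2\le K\mu.$$

*Choosing the initialization.* Put $\varrho=3K(\sqrt{\mathrm{Var}\,U'}+K\mu)$. Let $\Pi$ be the projection onto $I=[\mathbb EU'-\varrho,\mathbb EU'+\varrho]$. By Chebyshev's inequality, the probability that $U$ or $U'$ lies outside $I$ is at most $2/(9K^2)$. The map $\mathrm{id}-\Pi$ is 1-Lipschitz and vanishes on $I$. Cauchy–Schwarz therefore gives

$$\int_I\big(\mathbb P(U'\ge x)-\mathbb P(U\ge x)\big)\,dx=\mathbb E[\Pi(U')-\Pi(U)]\ge\mu-\frac{\sqrt2}3\mu\ge\frac\mu2.$$

For some $x$, the integrand is at least $\mu/(4\varrho)\ge c\min\{1,\eta\sqrt N\}$. Taking $w_0=-x$ proves (b). $\square$

## F Proof of Theorem 6.2

The first two weights descend to zero and then alternate in sign. We arrange for them to be in phase in STE-net and out of phase in $\hat Q$-net. The third weight, whose gradient is $z_1z_2$, then moves in opposite directions.

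We may assume that $q$ is nonconstant on $[0,\infty)$. Otherwise reflect the first two coordinates. This preserves $z_1z_2$, and in the trajectories below these coordinates never equal zero. Put $k(x)=\frac12\log(q(x)/q(0))$. Choose $x_*>0$ such that $k_*=k(x_*)$ satisfies $0<|k_*|<1/2$, and let $u_*=M(x_*)$.

**Arrival times.** There is $C_0\ge1$ such that a step with gradient $g=\pm1$ changes $M(w)$ by $-\eta g$, up to an error of at most $C_0\eta^2$. For $g=1$, Taylor expansion gives, uniformly on bounded sets,

$$M(w_{t+1})-M(w_t)=-\eta-\tfrac12\eta^2q'(w_t)+o(\eta^2),$$

$$\log q(w_{t+1})-\log q(w_t)=-\eta q'(w_t)+o(\eta).$$

Consider one of the first two weights, started near $x_*$, and let $\tau=O(1/\eta)$ be its first negative time. For $t\in\{\tau-1,\tau\}$ we have $w_t=O(\eta)$. Summing the two expansions gives

$$M(w_t)/\eta=u_0/\eta-t-k(w_0)+o(1).\tag{12}$$

**The initializations.** Choose closed intervals $I_1,I_2\subset(0,1)$ of positive length with

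$$I_1-k_*\subset(0,1),\qquad I_2-k_*\subset(-1,0)\cup(1,2).$$

Choose $\varepsilon>0$ so that both shifted intervals are at distance at least $3\varepsilon$ from the integers. Put $\zeta=\varepsilon/(2C_0)$ and $T=u_*+\zeta$. Choose $0<r\le\min\{\zeta/20,u_*/4\}$ so that $|k(x)-k_*|\le\varepsilon/2$ whenever $|M(x)-u_*|\le r$. Consider the initializations with

$$u_0\in[u_*-r,u_*+r]^3,\qquad u_{0,1}/\eta\in2\mathbb Z+I_1,\qquad u_{0,2}/\eta\in2\mathbb Z+I_2.$$

Their volume in the $u$ coordinates tends to $2r^3|I_1||I_2|$ as $\eta\to0$. Since $M$ is bi-Lipschitz, their volume in the $w$ coordinates is also bounded below.

**The phases.** In STE-net, weight $i\in\{1,2\}$ first becomes negative at time $\lfloor u_{0,i}/\eta\rfloor+1$. This time is odd for both weights. Afterward each alternates in sign forever.

In $\hat Q$-net, (12) shows that for small $\eta$,

$$\tau_i=\lfloor u_{0,i}/\eta-k_*\rfloor+1,\qquad M(w_{\tau_i,i})/\eta\in[-1+2\varepsilon,-2\varepsilon].$$

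Thus $\tau_1$ is odd and $\tau_2$ is even. Each further step changes $M(w)/\eta$ by $-\mathrm{sign}(w)$, up to an error of $C_0\eta$. The signs therefore alternate for at least $\lfloor2\zeta/\eta\rfloor$ more steps. All four arrival times lie between $(u_*-2r)/\eta$ and $(u_*+2r)/\eta$, so the alternation lasts through step $N$.

**The third weight.** For $\eta t<u_*-2r$, both networks have $z_1z_2=1$. For $u_*+2r\le\eta t\le T$, this product is $1$ in STE-net and $-1$ in $\hat Q$-net. Summing the updates,

$$u_{N,3}\le-\zeta+9r+O(\eta)\le-\zeta/2,\qquad M(w_{N,3})\ge\zeta-5r-O(\eta)\ge\zeta/2.$$

Hence $E^{(N)}\ge\zeta$. Since $f(z)=1+z_3$ on $\{\pm1\}^3$, the two losses are $0$ and $2$. $\square$
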